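# A SHARP THRESHOLD FOR A CAPPED STEP-SIZE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The step-size algorithm proposed by Đuranović-Miličić caps the step-size along a direction $p$ at $\delta\langle\nabla\varphi,p\rangle/\|p\|^3$. Its worst-case complexity is determined for Newton directions, $m$-strongly convex functions with $L$-Lipschitz Hessian, and a test parameter $\epsilon<1/(6\delta)$. Let $\Gamma=L^2(\varphi(x_0)-\varphi^*)/m^3$. The number of steps needed to reach the gap $m^3/L^2$ has exact order $\sqrt{\Gamma\log\Gamma}$ if $\delta L\le2$ (the dimension being unrestricted), and exact order $\Gamma^{5/8}$ if $\delta L>2$ (already in dimension 8). On the same class, the first order is also exact for the classical damped Newton method.*

*Mathematics Subject Classification*: 90C30, 90C25, 90C60

## 1. Introduction

We study the problem

$$(1)\qquad \varphi^*=\min\{\varphi(x)\mid x\in\mathbb R^n\}$$

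on the class $\mathcal F(m,L)$ of twice differentiable functions whose Hessian $H$ satisfies

$$(2)\qquad H(x)\succeq mI,\qquad \|H(x)-H(x')\|\le L\|x-x'\|,\qquad m,L>0.$$

Put $\Delta(x)=L^2(\varphi(x)-\varphi^*)/m^3$. For a sequence $\{x_k\}$ with $\Delta(x_0)\le\Gamma$, let $N$ be the first index with $\Delta(x_N)\le1$. Up to a bounded number of steps, this is the length of the slow initial phase of a Newton-type method.

In [3] the Danilin-Pschenichnij method [10] was equipped with a new step-size algorithm, which starts from $\min\{1,d(\langle\nabla\varphi,p\rangle)/\|p\|^3\}$ instead of 1. Here $d$ is comparable to a linear function, say $d(t)=\delta t$. The cap is eventually inactive, so the superlinear rate proved in [3] does not reveal its effect. Our aim is to find how $N$ depends on $\delta$.

For Newton directions and $\epsilon\delta<1/6$, where $\epsilon$ is the parameter of the acceptance test, there is a threshold. The worst case of $N$ over all dimensions has order $\sqrt{\Gamma\log\Gamma}$ for $\delta\le2/L$ (Theorem 1), and order $\Gamma^{5/8}$ for every $\delta>2/L$ (Theorem 2). Thus allowing slightly longer steps makes the worst case polynomially worse. For the finite-difference matrices of [3] we prove only an upper bound, assuming a bounded Hessian, a small cap and small difference increments (Theorem 3).

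The closest earlier work is that of Dvurechensky and Nesterov [2]. They bound $N$ by $O(\Gamma)$ for the classical damped Newton method [7], and obtain $\Gamma^{1/2}$, up to a logarithm, by a path-following scheme. Theorem 1 shows that on $\mathcal F(m,L)$ the classical method itself needs only $O(\sqrt{\Gamma\log\Gamma})$ steps, and that the logarithm cannot be removed. Its proof combines a counting argument like that of [2] with the decrease of the gradient norm, which Polyak and Tremba [9] used to get a bound linear in $\|\nabla\varphi(x_0)\|$.

Other damping rules are analysed in [5], with constants measured in local norms. Failures of Newton's method with line search, without strong convexity, are exhibited in [6]. Cubic regularization [8] needs only $O(\Gamma^{1/4})$ steps, but it changes the direction. The example in Theorem 2 adapts the idea of Whitney's function that is not constant on an arc of critical points [12], using a curve of Assouad's type [1].

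## 2. Preliminaries

The iteration is $x_{k+1}=x_k-\alpha_kp_k$, where $p_k=A_k^{-1}g_k$ and $g_k=\nabla\varphi(x_k)$. In [3] and [10] the matrix $A_k$ is determined by chosen vectors $r_k\ne0$ through

$$(3)\qquad A_kr_{k-i}=\nabla\varphi(x_{k-i}+r_{k-i})-\nabla\varphi(x_{k-i}),\qquad i=0,\dots,n-1.$$

**Except in Theorem 3, we take $A_k=H(x_k)$**, which isolates the effect of the step-size. Write $\lambda_k^2=\langle g_k,p_k\rangle$ and $\Delta_k=\Delta(x_k)$.

Let $\delta_1t\le d(t)\le\delta_2t$ with $0<\delta_1\le\delta_2$, and let $\epsilon>0$ and $0<\beta<1$. The algorithm of [3], with reduction factor $\beta$, is as follows.

*Step 1.* Compute $\bar\alpha_k=\min\{1,d(\lambda_k^2)/\|p_k\|^3\}$.

*Step 2.* Take as $\alpha_k$ the first of the numbers $\alpha=\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ for which

$$(4)\qquad \varphi(x_k)-\varphi(x_k-\alpha p_k)\ge\epsilon\alpha^2d(\lambda_k^2).$$

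**We assume throughout that $\epsilon\delta_2<1/6$.** Put $\kappa_i=\delta_iL$.

Rescaling $\varphi$ and $x$ leaves $\Delta$ and $\lambda^2/(L\|p\|^3)$ unchanged. In the proofs we may therefore take $L=1$ and give $m$ any convenient value. The cap then reads $\min\{1,\kappa\lambda_k^2/\|p_k\|^3\}$ with $\kappa\in[\kappa_1,\kappa_2]$. The right side of (4) still lies between $\epsilon\delta_1\alpha^2\lambda_k^2$ and $\epsilon\delta_2\alpha^2\lambda_k^2$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa_i$, $\epsilon\delta_i$ and $\beta$. Taylor's formula gives the first lemma.

**Lemma 1.** *Let $L=1$, $g=\nabla\varphi(x)$, $p=H(x)^{-1}g$ and $\lambda^2=\langle g,p\rangle$. If $\alpha>0$ and $\alpha\|p\|^3\le\kappa\lambda^2$, then*

$$(5)\qquad \varphi(x)-\varphi(x-\alpha p)\ge\alpha\lambda^2\Big(1-\frac\alpha2-\frac{\alpha\kappa}6\Big),$$

$$(6)\qquad \|\nabla\varphi(x-\alpha p)-(1-\alpha)g\|\le\tfrac12\alpha^2\|p\|^2.$$

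**Lemma 2.** *If $m=L=1$, then $\|p\|\le\lambda$ and $\lambda^2\ge\frac13\min\{\Delta,\Delta^{3/4}\}$.*

PROOF. The first inequality follows from $H\succeq I$. Let $x^*$ be the minimizer and $D=\|x-x^*\|\le\sqrt{2\Delta}$. Let $G$ and $h$ be the first and second derivatives of $\varphi$ at $x$ in the direction $(x-x^*)/D$. Then
$$\lambda^2\ge G^2/h,\qquad G\ge\Delta/D,\qquad G\ge\int_0^{\min\{h,D\}}(h-s)\,ds\ge\tfrac12h\min\{h,D\}.$$
If $h\le D$, then $\lambda^2\ge G^{3/2}/\sqrt2\ge2^{-5/4}\Delta^{3/4}$. Otherwise $\lambda^2\ge GD/2\ge\Delta/2$. ∎

**Lemma 3.** (Whitney's extension theorem, see [4] and [11]) *Let a real function $f$ and a vector field $G$ on a set $Z\subset\mathbb R^n$ satisfy*
$$|f(x')-f(x)-\langle G(x),x'-x\rangle|\le B\|x'-x\|^2,\qquad \|G(x')-G(x)\|\le B\|x'-x\|.$$
*Then $f$ extends to a function on $\mathbb R^n$ whose gradient equals $G$ on $Z$ and is $C(n)B$-Lipschitz.*

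The next lemma provides a function which increases by order $R^2$ along a stable path on a sphere of radius $R$, while its gradient there stays of order 1.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ such that, for each $R\ge C_0$, there exist $T,\theta\in C^3(\mathbb R^7)$, an open set $U$ and a unit vector $e$ with the following properties.*

1. *$0\le\theta\le1$. The derivatives of $\theta$ of orders $1,2,3$ and of $T$ of orders $2,3$ are bounded by $C_0$. On the support of $\theta$ we have $\|\nabla T\|\le C_0$.*
2. *On $U$ we have $\theta=1$, $\frac12\le\|\nabla T\|\le2$ and $\langle Y,\nabla T(Y)\rangle=0$, hence also $\nabla^2T(Y)Y=-\nabla T(Y)$.*
3. *Let $Y_0$ be a positive multiple of $e$, and let $Y_{k+1}$ be a positive multiple of $Y_k+h_k(\nabla T(Y_k)+e_k)$. Suppose that $0<h_k\le c_0$, $\|e_k\|\le c_0$ and $\big|\|Y_k\|-R\big|\le c_0$ for all $k$. Then $Y_0\in U$ and $T(Y_0)=0$. As long as $T(Y_k)\le c_0R^2$, we have $Y_{k+1}\in U$ and $h_k/5\le T(Y_{k+1})-T(Y_k)\le5h_k$.*

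PROOF. All constants in this proof are absolute. Choose $J$ with $2^{J+2}\le R<2^{J+3}$, and define $\zeta:[0,4^{J+1}]\to\mathbb C^3=\mathbb R^6$ by
$$\zeta^l(s)=\sum_{0\le j\le J,\ j\equiv l\ (\mathrm{mod}\ 3)}2^j\exp(is/4^j),\qquad l=0,1,2.$$
Then $\|\zeta\|\le R/2$ and $\|\zeta'\|\ge6/7$, and all derivatives of $\zeta$ are bounded by 2.

If $|s-s'|=4^ju$ with $1\le u\le4$ and $0\le j\le J$, the coordinate containing the $j$-th term changes between $s$ and $s'$ by at least
$$2^j\big(2\sin(u/2)-2/7-u/7\big)\ge2^j/10.$$
If $|s-s'|\le1$, then $\zeta^0$ changes by at least $0.8|s-s'|$.

Lift the curve to $(\zeta,\sqrt{R^2-\|\zeta\|^2})$ and parametrize it by arclength. This gives a curve $\xi(s)$, $-3\le s\le cR^2+3$, on the sphere of radius $R$, with bounded derivatives of orders 1 to 5, such that

$$(7)\qquad \|\xi(s)-\xi(s')\|\ge c\min\{|s-s'|,|s-s'|^{1/2}\}.$$

Consequently, for a small absolute $r>0$, every $Y$ within distance $3r$ of the arc $\xi([-1,cR^2+1])$ has a unique nearest point $\xi(s(Y))$. The function $s(Y)$ has bounded derivatives of orders 1 to 4. It solves $\langle Y,\xi'(s)\rangle=0$, so it is constant along rays. Its gradient is parallel to $\xi'(s)$ and has length close to 1.

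The function $E(Y)=\frac12\big\|RY/\|Y\|-\xi(s(Y))\big\|^2$ is also constant along rays. Its gradient is $R/\|Y\|$ times the component of $-\xi(s)$ orthogonal to $Y$. Hence $\nabla E\perp\nabla s$ and $E\le\|\nabla E\|^2\le4E$.

By (7), the values $s$ and the vectors $\xi'(s)$ at the points $\xi(s)$ satisfy the hypothesis of Lemma 3 with an absolute $B$. Convolve the extension with a fixed mollifier, and call the result $T_0$. Its second and third derivatives are bounded. On the $3r$-neighbourhood of the arc, $s-E-T_0$ is bounded together with its derivatives up to order 3.

Let $U$ be the open $2r$-neighbourhood of the arc. Let $\theta$ be a cut-off with bounded derivatives, equal to 1 on $U$ and supported in the $3r$-neighbourhood. Then $T=T_0+\theta(s-E-T_0)$ has properties 1 and 2.

Put $e=\xi(0)/R$, and assume inductively that $E(Y_k)\le r^2/2$ and $0\le T(Y_k)\le c_0R^2$. For small $c_0$, both the step from $Y_k$ and the subsequent radial move stay in $U$. Since $\langle\nabla E,\nabla T\rangle=-\|\nabla E\|^2$ there, Taylor's formula gives
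$$E(Y_{k+1})\le(1-h_k)E(Y_k)+Cc_0h_k\le r^2/2,$$
$$T(Y_{k+1})-T(Y_k)=h_k\big(\|\nabla T(Y_k)\|^2+O(c_0)\big).$$
This proves property 3. ∎

## 3. The complexity of the capped algorithm

**Theorem 1.** *Let $A_k=H(x_k)$, $\epsilon\delta_2<1/6$ and $\delta_2L\le2$. Then:*

1. *$N\le C\sqrt{\Gamma\log\Gamma}$ whenever $\varphi\in\mathcal F(m,L)$, $\Gamma\ge2$ and $\Delta_0\le\Gamma$;*
2. *for every large $\Gamma$ there are a function $\varphi\in\mathcal F(m,L)$ of $O(\log\Gamma)$ variables and a point $x_0$ with $\Delta_0\le\Gamma$ and $N\ge c\sqrt{\Gamma\log\Gamma}$.*

*Both statements also hold for the classical damped Newton steps $\alpha_k=\big(1+\frac12Lm^{-3/2}\lambda_k\big)^{-1}$.*

PROOF. Take $m=L=1$. By (5), the step $\bar\alpha_k$ passes the test (4). Since $\|p_k\|\le\lambda_k$, both rules satisfy

$$(8)\qquad c\min\{1,1/\lambda_k\}\le\alpha_k\le\min\{1,2\lambda_k^2/\|p_k\|^3\}.$$

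We shall use nothing else about them.

*The upper bound.* For $k<N$, Lemmas 1 and 2 give

$$(9)\qquad \Delta_k-\Delta_{k+1}\ge\tfrac16\alpha_k\lambda_k^2,\qquad \alpha_k\lambda_k\ge c,\qquad \lambda_k^2\ge\tfrac13.$$

Assuming $N\ge1$, we get in particular $N\le C\Gamma$ and $\lambda_0\le C\Gamma$.

All iterates lie within $D=\sqrt{2\Gamma}$ of $x^*$, so their Hessians differ from $H_*=H(x^*)$ by at most $D$. Since $\|g_0\|$ is not bounded in terms of $\Gamma$, we use a weaker norm:
$$Q=I+\Gamma^{-2}H_*,\qquad |g|^2=\langle Q^{-1}g,g\rangle\le\|g\|^2.$$
From $H(x_0)\preceq(1+D)H_*$ we obtain $|g_0|^2\le\Gamma^2(1+D)\lambda_0^2$. Hence $\log|g_0|\le C\log\Gamma$.

We apply the inequality $|g_k|\ge\langle g_k,z\rangle/\langle Qz,z\rangle^{1/2}$ twice. For $z=x_k-x^*$ we have
$$\langle g_k,z\rangle\ge\Delta_k,\qquad \|z\|^2\le2\Delta_k,\qquad \langle H_*z,z\rangle\le2\Delta_k+D\|z\|^2.$$
Therefore

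$$(10)\qquad |g_k|\ge\tfrac12\sqrt{\Delta_k}.$$

For $z=p_k$ and $q=\lambda_k^2/\|p_k\|^2$ we get $|g_k|\ge q\|p_k\|\big(1+(q+D)\Gamma^{-2}\big)^{-1/2}$. The right side increases with $q$, and $\frac12\alpha_k\|p_k\|\le\min\{q,D\}$. Hence

$$(11)\qquad \tfrac12\alpha_k\|p_k\|^2\le(1+D\Gamma^{-2})|g_k|.$$

By (6) and (11), every step satisfies $|g_{k+1}|\le(1+D\Gamma^{-2})|g_k|$. The product of these factors over $k<N$ is bounded, because $N\le C\Gamma$.

If $\alpha_k\|p_k\|^2>|g_k|$, then (9) and (10) give $\Delta_k-\Delta_{k+1}\ge\sqrt{\Delta_k}/12$. There are at most $24\sqrt\Gamma$ such steps.

For each of the other steps, (6) gives $|g_{k+1}|\le(1-\alpha_k/2)|g_k|$. As $|g_{N-1}|\ge\frac12$, these steps satisfy $\sum\alpha_k\le C\log\Gamma$. By (9), their number is at most
$$C\sum\alpha_k\lambda_k\le C\Big(\sum\alpha_k\Big)^{1/2}\Big(\sum\alpha_k\lambda_k^2\Big)^{1/2}\le C\sqrt{\Gamma\log\Gamma}.$$

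*The lower bound.* For large $R$, put $n=\lfloor\frac13\log_4R\rfloor$ and
$$\varphi(x)=\sum_{i=1}^nf(x^i),\qquad f(s)=\tfrac12s^2+\tfrac16(s-R)_+^3.$$
Choose $x_0$ so that $f'(x_0^i)=G_i:=4^{i-2}R$. Then $G_i\le R^{4/3}$, $x_0^i\le R+2R^{2/3}$ and $\Delta_0\le CnR^2$.

Put $\pi_k=\prod_{j<k}(1-\alpha_j)$. We claim that, as long as $\pi_kG_n\ge R/8$,

$$(12)\qquad \pi_kG_i\le g_k^i\le2\pi_kG_i,\qquad i=1,\dots,n.$$

Suppose that (12) holds up to step $k$. Some $i$ has $R/8\le\pi_kG_i<R/2$. This coordinate lies where $f$ is quadratic, so $\|p_k\|\ge R/8$ and $\Delta_k\ge R^2/128$.

We have $f'^2/f''\le f'^2$ for all arguments, and $f'^2/f''\le f'^{3/2}$ where $f'\ge2R$. Summing two geometric series gives $\lambda_k^2\le CR^2$. Thus $\alpha_k\le C/R$ and $\|x_{k+1}-x_k\|\le C$.

Since $f'$ is convex,
$$0\le g_{k+1}^i-(1-\alpha_k)g_k^i\le\tfrac12(x_k^i-x_{k+1}^i)^2,$$
and the middle term vanishes unless $x_k^i>R$, in which case $g_k^i>R$. The relative errors in coordinate $i$ therefore add up to at most $CR^{-1}(2R^{2/3}+C)$. This is small, so (12) holds at step $k+1$.

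The product $\pi_k$ needs at least $cRn$ steps to fall below $2\cdot4^{-n}$, and until then $\Delta_k>1$. Choosing $R$ with $\Gamma=CR^2\log R$ completes the proof. ∎

**Theorem 2.** *Let $A_k=H(x_k)$ and $\epsilon\delta_2<1/6$. Then:*

1. *$N\le C\Gamma^{5/8}$ whenever $\varphi\in\mathcal F(m,L)$, $\Gamma\ge2$ and $\Delta_0\le\Gamma$;*
2. *if $\delta_1L>2$, then for every large $\Gamma$ there are a function $\varphi\in\mathcal F(m,L)$ of 8 variables and a point $x_0$ with $\Delta_0\le\Gamma$ and $N\ge c\Gamma^{5/8}$.*

PROOF. **(a) The upper bound.** Take $m=L=1$. Every $\alpha\le\min\{1,2\lambda_k^2/\|p_k\|^3\}$ passes (4), so $\alpha_k\ge c\min\{1,1/\lambda_k\}$.

The decrease of $\varphi$ is at least $c\alpha_k\lambda_k^2$. This follows from (5) if $\alpha_k\le(1+\kappa_2/3)^{-1}$, and from (4) otherwise. By Lemma 2,
$$\Delta_k-\Delta_{k+1}\ge c\min\{\Delta_k,\Delta_k^{3/8}\}.$$
This proves statement 1. It also shows that, for $k\ge N$, the gap falls below any fixed level in a bounded number of further steps.

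**(b) The function.** Now let $L=1$ and $\kappa_1>2$. In our example the steps come in cycles. Many short steps reduce the gradient slightly, and then one full step overshoots and restores it.

We choose the parameters $\sigma,\ell,\eta,K^{-1},\tau$ in this order, each sufficiently small. The constant in an $O$-term containing one of them may depend on the earlier ones and on the algorithm. The constants in $O(1)$ and $\asymp$ are independent of $\tau$.

Choose $\sigma\le1/20$ so that $\rho=(1-3\sigma)/2$ satisfies

$$(13)\qquad (1+\sigma)/\rho<\min\{\kappa_1,\,3-6\epsilon\delta_2\}.$$

This is possible because the left side tends to 2 as $\sigma\to0$. Fix three functions of one variable. Bounds on third derivatives are understood as Lipschitz constants of second derivatives.

- The function $\psi$ has compact support and equals $\frac{1-\sigma}6(1-y)_+^3$ for $y\ge-1$. It satisfies $\psi''\ge-\rho/2$ and $|\psi'''|\le1-\sigma$. To obtain it, let $\psi''$ fall linearly to 0 between $-1$ and $-3$, and cut off the affine tail slowly.
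- The function $\omega\ge0$ is smooth and convex, equals $y^2$ on $[-2,2]$, and $\omega''$ has compact support.
- The function $\chi$ is smooth and convex, $\chi'\ge\ell/4$, $\chi'(w)=w$ on $[\ell/2,2\ell]$, and $\chi''$ has compact support.

Apply Lemma 4 with $R=1/(\tau K^3)$. For $x=(u,y)\in\mathbb R^7\times\mathbb R$ put
$$X=\tau u,\qquad t=K^3T(X/K^3),\qquad w=\tfrac12(\|X\|^2-\tau^{-2})+\ell\omega(y),$$

$$(14)\qquad \varphi=\eta\chi(w)-K^2t+\tfrac\rho2y^2+\theta(X/K^3)\big[a(t)\psi(y)+(1-a(t))\psi(-y)+S(t)\big].$$

The variable $t$ serves as a clock, and the term $\eta\chi(w)$ compensates for its nonconvexity. The functions $a$ and $S$, and an auxiliary function $b$, will be built in (e). They will satisfy

$$(15)\qquad \begin{gathered}0\le a\le1,\qquad a^{(i)}=O(K^{-i})\quad(i=1,2,3),\qquad 0\le b\le\tau^{-5/4},\\ |S|+|S'|+|S''-b|\le\tau^{1/3},\qquad |S'''|\le\eta\tau^{-3}.\end{gathered}$$

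**(c) Under (15), $\varphi\in\mathcal F(m,1)$ with $m=\eta\ell\tau^2/8$.** Below, $\nabla t$ and $\nabla^2t$ are taken with respect to $X$. For a vector $p=(p_u,p_y)$ write
$$P=\tau p_u,\qquad p_w=\langle X,P\rangle+\ell\omega'(y)p_y,\qquad p_t=\langle\nabla t,P\rangle.$$
We have $K^2\nabla^2t=O(K^{-1})$. Differentiating (14) twice and dropping the nonnegative terms containing $b$ and $\omega''$, we get

$$(16)\qquad \begin{aligned}\langle Hp,p\rangle&\ge\eta\chi''p_w^2+\eta\chi'\|P\|^2+\tfrac\rho2p_y^2-O(K^{-1})(\|P\|^2+p_y^2)\\&\ge\eta\chi''p_w^2+\tfrac{\eta\ell}8\|P\|^2+\tfrac\rho4p_y^2.\end{aligned}$$

This gives $H\succeq mI$. The third derivative with respect to $x$ consists of the following parts.

- The terms containing $\psi'''$ contribute at most $1-\sigma$.
- The term containing $S'''$ carries the factor $\tau^3$ and is $O(\eta)$.
- The term $\eta\chi(w)$ contributes $O(\eta)$, because $\chi'$ and $\omega'$ are bounded and $\tau\|X\|\le2$ wherever $w$ lies in the support of $\chi''$.
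- All other terms are $O(\tau)$.

Their sum is at most 1.

**(d) One step.** Put $v=\partial\varphi/\partial y$. Call a point *regular* if
$$X/K^3\in U,\qquad \ell/2\le w\le2\ell,\qquad \tfrac14\le|v|\le1.$$
Near such a point $\theta=1$, so $\varphi=\eta\chi(w)+F(y,t)$, where
$$F_y=v+O(\eta),\qquad F_{yy}\ge\rho/2,\qquad F_{yt}=O(K^{-1}),$$
$$F_t=-K^2+O(K^{-1}),\qquad F_{tt}=b+O(K^{-2}).$$
In particular $y$ is bounded, and $\|X\|=\tau^{-1}+O(\tau)$.

Let $p$ be the Newton direction at a regular point. Then

$$(17)\qquad \lambda^2=\eta wp_w+F_yp_y+F_tp_t.$$

Comparison with (16) shows that $p_w$, $p_y$, $P$ and $\lambda$ are $O(1)$. Also $\lambda^2\ge v^2/\varphi_{yy}$, so $\lambda\asymp1$. The Newton equations are

$$(18)\qquad (\eta wI+F_t\nabla^2t)P=(F_t-F_{tt}p_t-F_{yt}p_y)\nabla t+\eta(w-p_w)X,$$

$$(19)\qquad (F_{yy}+\eta w\ell\omega'')p_y+F_{yt}p_t=F_y+\eta(w-p_w)\ell\omega'.$$

Multiply (18) by $X$ and use property 2 of Lemma 4. The result is
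$$\eta w\langle X,P\rangle-F_tp_t=\eta(w-p_w)\|X\|^2.$$
Since $\langle X,P\rangle=p_w-\ell\omega'p_y=O(1)$, it follows that

$$(20)\qquad p_w=w+O(\tau^2).$$

Write $P=P'+\mu X$ with $P'\perp X$, so that $\mu=O(\tau^2)$. Let $\Pi$ be the orthogonal projection onto $X^\perp$. Projecting (18), we obtain
$$(\eta wI+F_t\Pi\nabla^2t)P'=\big((1+\mu)F_t-F_{tt}p_t-F_{yt}p_y\big)\nabla t.$$
The operator on the left is $\eta wI+O(K^{-1})$. Hence $P'$ is a multiple of $\nabla t+e'$, where $e'=O(K^{-1})$, and $p_t$ equals the bracket on the right times $q=\|\nabla t\|^2/(\eta w)+O(K^{-1})$.

By (19), $F_{yt}p_y=O(K^{-1})+O(K^{-2})|p_t|$. Therefore
$$\big(q^{-1}+b+O(K^{-2})\big)p_t=-K^2+O(K^{-1}).$$
Thus $P'=-h(\nabla t+e')$ with $h\asymp K^2/(1+b)$.

Mark the values after a step of size $\alpha\le1$ by $+$. Then
$$X_+=(1-\alpha\mu)X+\alpha h(\nabla t+e'),\qquad \|X_+\|^2=\|X\|^2+O(1).$$
So $Y=X/K^3$ makes a step of the kind allowed in property 3 of Lemma 4. Along a run started as in that property, and while $t\le c_0K^{-3}\tau^{-2}$, the point $Y$ stays in $U$ and

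$$(21)\qquad t_+-t\asymp\alpha K^2/(1+b).$$

The constants in (21), as in the estimate of $h$, are independent of both $K$ and $\tau$.

Suppose now that $b\le\tau^{-2/3}$ at the current point. Then $\|p\|\asymp1/(\tau(1+b))$, and for $\alpha=\bar\alpha$ we get

$$(22)\qquad \alpha\asymp\tau^3(1+b)^3=O(\tau),\qquad t_+-t\asymp\tau^3(1+b)^2.$$

This step passes the test (4), by (5). Moreover $\alpha\|p\|^2=O(\tau^{1/3})$, so (6) and (20) give

$$(23)\qquad v_+=(1-\alpha)v+O(\alpha\tau^{1/3}),\qquad w_+=(1-\alpha)w+O(\alpha\tau).$$

**(e) One cycle.** The trial point $x_k-\bar\alpha_kp_k$ depends on $a$ and $S$ only through their restrictions to $t\le t(x_k)$. By (21), $t(x_k)$ increases. We may therefore define these functions from left to right during the run. Acceptance of each trial point will follow from (5), whatever continuation satisfying (15) is chosen.

A cycle begins at an iterate where
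$$a\in\{0,1\},\qquad b=0,\qquad y=O(\eta),\qquad \ell\le w\le3\ell/2.$$
Initially we take $y=0$, $w=\ell$ and $X$ a positive multiple of $e$, with $a=1$ and $S=b=0$ for $t\le0$. We describe the case $a=1$, in which $v=-(1-\sigma)/2+O(\eta)$. In the case $a=0$ the signs of $y$ and $v$ are reversed.

*The slow stage.* Let $a$ pass from 1 to 0, by a fixed smooth profile, on the next $t$-interval of length $K$. Keep $b=0$ until the first iterate with $|v|\le\rho(1+\sigma)$, and let $t'$ be its value of $t$.

The number
$$\frac{(1-\sigma)/2}{\rho(1+\sigma)}=\frac{1-\sigma}{1-2\sigma-3\sigma^2}$$
lies in $(1,1.1)$. By (23), the sum of the step-sizes in this stage equals its logarithm up to $O(\eta)$, and all the iterates are regular. By (22), the stage contains at least a constant times $\tau^{-3}$ steps. By (21), it advances $t$ by an amount comparable to $K^2$. For large $K$ this exceeds $K$, so $a=0$ at its end.

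*The transition.* For $t\ge t'$ put
$$b(t)=\min\{\eta\tau^{-3}(t-t'),\ \tau^{-2/3}\},$$
up to the first iterate at which $b=\tau^{-2/3}$. Let $t^*$ be its value of $t$, and let $t^{**}$ be the value at the next iterate, which is now determined. By (22),
$$t^*-t'=O(\tau^{5/3}),\qquad t^{**}-t^*\asymp\tau^{5/3}.$$

After $t^*$, let $b$ fall to zero with slope $-\eta\tau^{-3}$. Then give $b$ a triangular peak centred at $t^{**}$, with height $\tau^{-5/4}$ and slopes $\pm\eta\tau^{-3}$. The half-width of the peak is $\tau^{7/4}/\eta$, so these two pieces do not overlap. The integral of $b$ over the cycle is $O(\tau^{1/2})$.

Add to $S$ the function which vanishes for $t\le t'$ and equals
$$\gamma(t-t')\int_{t'}^t(t-s)b(s)\,ds$$
for $t\ge t'$. Here $\gamma$ is a fixed smooth cut-off, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Different cycles contribute functions with disjoint supports, so (15) holds.

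By (21), the step-sizes between $t'$ and $t^{**}$ add up to $O(\tau^{-2/3}\tau^{5/3})=O(\tau)$. By (23), the iterates remain regular, and $v=-\rho(1+\sigma)+O(\tau)$ at $t^{**}$.

*The full step.* At $t^{**}$ we have $F_y=\rho y-\psi'(-y)$. This function has slope at least $\rho/2$, and it equals $\rho y$ for $y\le-1$. Hence $y=-(1+\sigma)+O(\eta)$, and (19) gives $p_y=y+O(\eta)$.

Since $b=\tau^{-5/4}$, we have $\|P'\|/\tau=O(\tau^{1/4})$. By (20), $\langle X,P\rangle=O(\ell)$. Together with (17), this yields
$$\|p\|=1+\sigma+O(\ell),\qquad \lambda^2=\rho(1+\sigma)^2+O(\eta).$$
By (13), $\|p\|^3/\lambda^2<\min\{\kappa_1,3-6\epsilon\delta_2\}$. The first bound gives $\bar\alpha=1$. The second bound and (5) show that this step passes (4).

After the step, $y_+=O(\eta)$. Since $\omega$ is quadratic on $[-2,2]$,
$$w_+=w-p_w+\tfrac12\|P\|^2+\ell p_y^2=\ell p_y^2+O(\tau^2)\in[\ell,3\ell/2].$$
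By (21), $t$ advances by an amount comparable to $\tau^{5/4}$, which takes it beyond the peak of $b$. We are thus at the beginning of a new cycle, with $a=0$. The bounds on $y_+$ and $w_+$ come from this step alone, so errors do not accumulate from cycle to cycle.

**(f) Counting.** Each cycle advances $t$ by $O(1)$, and Lemma 4 lets the run continue up to $t=c_0K^{-3}\tau^{-2}$. We therefore obtain at least $c\tau^{-2}$ complete cycles, and at least $c\tau^{-5}$ steps. After the last complete cycle we keep $a$ constant and $b=0$.

The last full step lowers $\varphi$ by at least $\epsilon\delta_1\lambda^2>m^3$, so $\Delta_k>1$ before it. Hence $N\ge c\tau^{-5}$. Finally $\|g_0\|=O(1)$, and strong convexity gives
$$\Delta_0\le\frac{\|g_0\|^2}{2m^4}\le C\tau^{-8}.$$
Taking $\tau=(C/\Gamma)^{1/8}$ proves statement 2. ∎

For $d(t)=\delta t$ with $\epsilon\delta<1/6$, Theorems 1 and 2 cover every value of $\delta L$, including the critical value 2.

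We return now to the matrices (3). In [3] it is assumed that they produce descent directions. A sufficiently small cap makes this assumption unnecessary. To define $A_k$ from the first step on, we put $x_{-1}=\dots=x_{1-n}=x_0$. Let $D_k$ be the matrix with columns $r_{k-i}/\|r_{k-i}\|$, $i=0,\dots,n-1$.

**Theorem 3.** *Let $\varphi\in\mathcal F(m,L)$, $H\preceq MI$, $\epsilon\delta_2<1/6$, $\Gamma\ge2$ and $\Delta_0\le\Gamma$. Let $A_k$ be given by (3), where $|\det D_k|\ge\epsilon_0>0$ for all $k$, and suppose that*
$$n\delta_2M+\sup_k\|r_k\|\le\frac{\epsilon_0m}{16L\sqrt n}.$$
*Then every $A_k$ is invertible, and $\langle g_k,p_k\rangle>0$ unless $g_k=0$. Moreover, with an absolute constant $C$,*
$$N\le C\Big(\Lambda+\frac{\sqrt{\Gamma\Lambda}}{\delta_1L}\Big),\qquad \Lambda=\log(M\Gamma/m).$$

PROOF. We first show by induction that $\|A_k-H(x_k)\|\le m/4$. If this holds for the earlier indices, then every earlier step has length at most $\delta_2\|A_j\|\le2\delta_2M$. Each column of $(A_k-H(x_k))D_k$ therefore has norm at most $L(2n\delta_2M+\sup\|r_j\|)$.

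The squared singular values of $D_k$ add up to $n$. By the inequality of the means, $\|D_k^{-1}\|\le2/\epsilon_0$. The required estimate follows, and it implies invertibility and descent.

Now take $m=L=1$ and note that $\kappa_2\le1/16$. We have
$$\lambda_k^2\ge\tfrac34\|p_k\|^2,\qquad \|p_k\|\le\tfrac43\|g_k\|,\qquad \langle H(x_k)p_k,p_k\rangle\le\tfrac43\lambda_k^2.$$
By Taylor's formula, $\bar\alpha_k$ is accepted and $\Delta_k-\Delta_{k+1}\ge\alpha_k\lambda_k^2/6$. Also
$$\|g_{k+1}\|\le\Big(1-\alpha_k+\frac{\alpha_k}3+\frac{\alpha_k}{32}\Big)\|g_k\|\le\Big(1-\frac{\alpha_k}2\Big)\|g_k\|.$$
Since $\|g_0\|^2\le2M\Gamma$ and $\|g_{N-1}\|^2>2$, it follows that $\sum_{k<N}\alpha_k\le1+\Lambda$. This bounds the number of steps with $\alpha_k=1$.

Every other step has $\alpha_k\lambda_k\ge\kappa_1/2$. By the Cauchy-Schwarz inequality, there are at most $2\kappa_1^{-1}\sqrt{6\Gamma(1+\Lambda)}$ of these. ∎
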